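# A Spectral Formula for the Minimax Risk in Stochastic Frontier Models with Many Efficient Firms and Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a stochastic frontier can be estimated when each observation is fully efficient with conditional probability at least δ, for fixed δ, and inefficiency is otherwise unrestricted. It may vary over time, depend on the inputs and come arbitrarily close to zero. The frontier lies in a bounded class with effective sample size n, such as a linear model with interactive fixed effects. The noise has a known reference law with characteristic function φ. Under a smoothness condition met by the normal, logistic and standard Student t laws, the minimax mean absolute error is asymptotically at most

$$\frac{\pi\,\operatorname{arccosh}^2(\delta^{-1/2})}{\int\log(1+n|\phi(\omega)|^2)\,d\omega}.$$

For classes rich enough to have n observations per free parameter, this is the correct order. The constant is also exact if the noise has regular polynomial tails, or if its law is known only to within $n^{-1/2}$ in total variation. For every reference law, smooth or not, the error is $O(1/\log n)$. With time-invariant inefficiency and Student t noise, the asymptotic risk is the same for every fixed number of periods.

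**Keywords** Panel Data, Stochastic Frontier, Zero Inefficiency, Interactive Fixed Effects, Minimax Risk, Spectral Factorization.

## 1 Introduction

A stochastic frontier (SF) model must separate inefficiency from noise. Aigner, Lovell and Schmidt (1977) do so by specifying both distributions, and Schmidt and Sickles (1984) by holding inefficiency constant over a long panel. A third source of information is that many firms may be exactly on the frontier. Kumbhakar, Parmeter and Tsionas (2013) use it in a parametric model, whose identification is examined by Rho and Schmidt (2015).

Jung (2019) and Horrace, Jung and Lee (2023) use the same information without a distribution for inefficiency. Their LASSO estimates the frontier at the oracle rate $\sqrt{\delta NT}$, where δ is the efficient share among N firms observed for T periods. Two conditions drive that result. Inefficiency is time-invariant, and its smallest positive value is large relative to $\log N/\sqrt T$. Jung (2019) closes by asking for a model in which a firm is efficient in some periods and not in others. In such a model the efficient observations generally cannot be selected, and we would like to know what their existence is still worth.

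The closest answer is due to Carpentier, Delattre, Roquain and Verzelen (2021). In our terms, they treat a constant frontier and normal noise. They find the minimax risk up to constant factors for all efficient shares, and for a fixed share its order is $(\log n)^{-3/2}$. Goldenshluger and Tsybakov (2004), Kneip, Simar and Van Keilegom (2015) and Florens, Simar and Van Keilegom (2020) estimate noisy boundaries under other conditions. Kotekal and Gao (2024) and Diakonikolas, Iakovidis, Kane and Liu (2026) study shifts of either sign, the latter for general noise. Ben-Moshe and Genesove (2025) show that efficient firms can take the place of instruments in identifying a frontier.

We give one formula for a broad class of smooth noise laws and for general frontier classes. Define

$$\rho=\operatorname{arccosh}^2(\delta^{-1/2}),\qquad I(n)=\frac1{2\pi}\int\log\big(1+n|\phi(\omega)|^2\big)\,d\omega ,\tag{1.1}$$

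where φ is the characteristic function of a known reference law for the noise and n is, roughly, the number of observations per frontier parameter. Under the assumptions of Section 4, the minimax risk has order $1/I(n)$ and is asymptotically at most $\rho/(2I(n))$. This constant is exact in two cases: noise with regular polynomial tails, and noise whose law is known only to accuracy $n^{-1/2}$. The result allows endogenous, serially dependent inefficiency together with bounded unobserved heterogeneity of the kind considered by Greene (2005) and Bai (2009).

The integral $I(n)$ is familiar from another subject. It is the error of causal filtering of a signal with spectrum $n|\phi|^2$ in white noise (Yovits and Jackson, 1955). Ordinary deconvolution rates depend on the frequency at which $n|\phi|^2$ falls to one (Fan, 1991). Because inefficiency has a known sign, the whole area under $\log(1+n|\phi|^2)$ matters here.

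Like Carpentier et al. (2021), we test with a function that is bounded on a half-line and large just outside it, and we derive lower bounds from two nearly indistinguishable inefficiency laws. The new step is to build both objects from a Wiener–Hopf factorization adapted to the noise. The two constructions have the same scaling limit, which produces the exact constant.

Section 2 gives the model and the estimator, and Section 3 a simpler algorithm. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2 Frontier estimation with many efficient firms

### 2.1 Production function

Consider

$$y_{it}=F_{0,it}-u_{it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{2.1}$$

A leading case is $F_{0,it}=x_{it}'\beta_0+\lambda_i'f_t$, with the inputs and the unobserved effects treated as fixed. Number the $M=NT$ observations $j=1,\dots,M$ in any fixed order. The frontier $F_0$ belongs to a known compact set $\mathcal K\subset[-A,A]^M$.

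**Efficiency Assumption** For every j, $u_j\ge0$ and $\Pr(u_j=0\mid u_1,\dots,u_{j-1})\ge\delta$, where $0<\delta<1$.

**Noise Assumption** Given $u=(u_1,\dots,u_M)$, the $v_j$ are independent. The conditional law of each is within total variation distance $\tau\ge0$ of a known reference law with characteristic function φ.

The law of u may depend on the inputs and the effects in any way. For example, firms may follow independent Markov chains that enter the efficient state with probability at least δ. Permanent inefficiency is excluded here and is treated separately in Section 5.

The case $\tau=0$ is i.i.d. noise with a known law, while $\tau>0$ permits outliers and slight misspecification. Some knowledge of the noise is indispensable, since i.i.d. inefficiency could otherwise be centered and counted as noise.

Write $\|F\|=M^{-1}\sum_j|F_j|$. The minimax risk is

$$\mathcal R=\inf_{\hat F}\sup E\|\hat F-F_0\|,$$

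where the supremum is over $F_0\in\mathcal K$ and all laws satisfying the two assumptions.

### 2.2 The estimator

Let $\Lambda\ge0$ be an even, bounded function that vanishes outside $[-B,B]$ and has positive integral. Put

$$c=\frac1{2\pi}\int\Lambda,\qquad b=\frac Bc,\qquad \lambda(\theta)=\frac{\Lambda(c\theta)}{2\pi},\qquad Q(s)=\int\frac{\lambda(\theta)}{s-i\theta}\,d\theta .\tag{2.2}$$

Then λ is a probability density on $[-b,b]$, and Q is analytic off the segment $[-ib,ib]$. For $b\le1/4$ define

$$g_\Lambda(x)=\frac1{2\pi i}\oint_{|s|=1}e^{sx+Q(s)}ds,\qquad g(x)=\frac1{2\pi i}\oint_{|s|=1}e^{sx+1/s}ds=\sum_{l\ge0}\frac{x^l}{l!\,(l+1)!}.\tag{2.3}$$

Comparing power series shows that $g^{(l)}(x)$ is a positive multiple of $\int_{-1}^1(1-\xi^2)^{l+1/2}\cosh(2\xi\sqrt x)\,d\xi$. This is Poisson's integral for Bessel functions. For an integer $q\ge0$, let $w_q$ be the probability density on $[-1,1]$ proportional to $\xi^{2q}(1-\xi^2)^{1/2}$. Expanding $\xi^{2q}$ in powers of $1-\xi^2$ gives a real polynomial P with

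$$G(x):=\int_{-1}^1\cosh(2\xi\sqrt x)\,w_q(\xi)\,d\xi=P(d/dx)\,g(x).\tag{2.4}$$

We have $|G|\le1$ on $(-\infty,0]$ and $G\ge1$ on $[0,\infty)$. Also $G(x)\to\cosh(2\sqrt x)$ as $q\to\infty$.

Fix $x_1>\rho$. Since $\cosh(2\sqrt\rho)=2/\delta-1$, we can fix q so that

$$\eta:=\{\delta(G(x_1)+1)-2\}/4>0.$$

Fix $\zeta\in(0,1)$, and set

$$\Lambda(\omega)=\log\big(1+n^{1-\zeta}|\phi(\omega)|^2\big)1\{|\omega|\le B\},\qquad \epsilon=\frac{x_1}c,\qquad m(x)=[P(d/dx)g_\Lambda](cx)-1-2\eta .\tag{2.5}$$

The *deconvolution* of a real function $m_0+\int e^{i\omega x}a(\omega)d\omega$ is $m_0+\operatorname{Re}\int e^{i\omega x}a(\omega)\phi(\omega)^{-1}d\omega$, with $0/0=0$. Let ψ be the deconvolution of m, which exists by Lemma 4.1 below. Then $E\psi(x+v)=m(x)$ under the reference law.

Let $s_\epsilon(x)=\operatorname{sign}(x)(|x|-\epsilon)_+$. We compare two candidate frontiers through

$$W(F,F')=\frac1M\sum_j\psi\big(y_j-\max(F_j,F'_j)+\epsilon\big)\,s_\epsilon(F'_j-F_j),$$

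and measure the evidence against F by

$$D(F)=\max_{F'\in\mathcal K}\big\{\|s_\epsilon(F'-F)\|+W(F,F')/\eta\big\}.$$

The estimator is a measurable choice of

$$\hat F\in\operatorname*{argmin}_{H\in[-A,A]^M}\ \max_{F\in\mathcal K}\big\{\|H-F\|-D(F)\big\}.\tag{2.6}$$

Estimation by pairwise tests goes back to Le Cam and to Birgé (1983). Leaving the class $\mathcal K$ to improve the constant, by way of the minimax theorem, follows an idea of Bousquet, Kane and Moran (2019).

## 3 Computation

### 3.1 Optimization algorithm

We do not know a fast method for (2.6). When $\mathcal K$ is convex, the following algorithm needs only convex projections. Choose B with $|\phi|\ge n^{-1/8}$ on $[-B,B]$. Apply (2.2) and (2.3) to $\Lambda=\frac18\log n\cdot1_{[-B/2,B/2]}$, for which $c=B\log n/(16\pi)$ and $b=8\pi/\log n$. With $C_1$ the absolute constant of Lemma 4.1, put

$$h(x)=\frac1{2C_1}\int_{c(x-2A)}^{cx}g_\Lambda(w)^2\,dw .$$

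Let $\tilde\psi$ be the deconvolution of $h-1$, and let $\tilde K=\sup|\tilde\psi|$.

1. Start from any $F^{(1)}\in\mathcal K$.
2. Let $F^{(l+1)}$ be the Euclidean projection onto $\mathcal K$ of $F^{(l)}+\gamma\,\tilde\psi(y-F^{(l)})$, where $\gamma=2A/(\tilde K\sqrt n)$ and $\tilde\psi$ acts on each coordinate.
3. Report $\bar F=n^{-1}\sum_{l=1}^nF^{(l)}$.

### 3.2 Tuning parameters

The algorithm does not use δ. For the estimator (2.6), δ enters through $x_1$, q and η, and the best constant is approached as $x_1\downarrow\rho$ and $\zeta\downarrow0$. For smooth noise, its cutoff B solves $\Phi(B)=n^{-(1-\zeta)}$, with Φ defined in (4.1).

## 4 Asymptotic Theory

We consider a sequence of problems indexed by an integer $n\to\infty$, with δ, A and φ fixed. Let $\mathfrak r=E\sup_{F\in\mathcal K}|M^{-1}\sum_j\varsigma_jF_j|$, where the $\varsigma_j$ are independent random signs.

**Assumption 4.1** $\mathfrak r+\tau\le n^{-1/2+o(1)}$.

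This defines the effective sample size. A bounded class of linear dimension p has $\mathfrak r\le A\sqrt{p/M}$, so that $n\approx M/p$.

**Lemma 4.1** There are absolute constants C and $C_1$ such that the following hold whenever $b\le1/4$.

(i) $g_\Lambda(x)=\frac1{2\pi}\int_{-b}^be^{i\theta x}S(\theta)\,d\theta$, where $|S(\theta)|^2\le e^{\Lambda(c\theta)}-1$.

(ii) $|g_\Lambda^{(l)}(x)-g^{(l)}(x)|\le C\sqrt b\,e^{\max(x,0)}$ for all real x and all $l\ge0$.

(iii) $g_\Lambda$ is real on the real line, and $\int_{-\infty}^0g_\Lambda^2\le C_1$.

Part (i) says that each frequency is used only as far as the noise permits. Part (ii) says that, near and below the frontier, the shape of Λ is forgotten and only its area c remains.

**Lemma 4.2** Let Assumption 4.1 hold, with any reference law. If $B=n^{o(1)}$ and $B/c\to0$ in (2.5), then, uniformly over the model,

$$E\|\hat F-F_0\|\le(1+o(1))\,\frac{x_1}{2c}.$$

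Matching lower bounds require a condition on the noise.

**Assumption 4.2** The reference law has a density f with $\int(1+y^2)^kf(y)^2dy<\infty$ for some integer $k\ge1$. Define

$$\Phi(\omega)=\int_{|\xi|\ge\omega}\sum_{l=0}^k|\phi^{(l)}(\xi)|^2d\xi,\qquad J(L)=\frac1{2\pi}\int\big(L+\log\Phi(|\omega|)\big)_+d\omega .\tag{4.1}$$

(i) For some $C_0$, $\Phi(C_0\omega)\le\Phi(\omega)^2$ for all large ω. (ii) $J(\log n)/I(n)\to1$.

The derivatives in (4.1) are weak derivatives. Part (i) makes the noise supersmooth. Part (ii) says that, on a logarithmic scale, $|\phi|^2$ is close to the monotone function Φ.

**Lemma 4.3** Let Φ be any continuous nonincreasing function on $[0,\infty)$, with $\Phi(0)>0$ and limit zero, that satisfies Assumption 4.2(i). Define J by (4.1). Fix $\rho'\in(0,\rho)$ and an integer $k'$. For all large L there are $\epsilon\in[\rho'/J(L),\rho/J(L)]$ and random variables $Z_0\ge0$ and $Z_1\ge\epsilon$ with

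$$\Pr(Z_0=0)\ge\delta,\qquad \Pr(Z_1=\epsilon)\ge\delta,$$

such that $\Gamma(\omega)=Ee^{-i\omega Z_0}-Ee^{-i\omega Z_1}$ satisfies

$$|\Gamma^{(l)}(\omega)|^2\le L^{C}\min\{1,\ e^{-L}/\Phi(|\omega|)\},\qquad 0\le l\le k'.\tag{4.2}$$

The constant C does not depend on L or ω.

The lemma describes two industries whose frontiers differ by ε. Each has its share δ of efficient firms, yet their output distributions almost agree at every frequency that survives the noise.

**Assumption 4.3** The observations can be divided into blocks of size at most n so that, for a fixed $a_0>0$, $\mathcal K$ contains every array that is constant on blocks and takes values in $[-a_0,0]$.

**Theorem (Minimax Risk)** Consider model (2.1) under the Efficiency and Noise Assumptions and Assumption 4.1.

1. For every reference law, $\limsup\mathcal R\log n\le\pi\rho/\operatorname{Leb}\{\omega:\phi(\omega)\ne0\}<\infty$.

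2. Under Assumption 4.2, $\mathcal R\le(1+o(1))\,\rho/(2I(n))$.

3. Under Assumptions 4.2 and 4.3, $\mathcal R\ge(1-o(1))\,\rho/(2I(n^2))$, and $\mathcal R\asymp1/I(n)$.

4. Under Assumptions 4.2 and 4.3, suppose that either (a) $f(y)\ge c_0(1+y^2)^{-k}$ for all y and some $c_0>0$, or (b) $\tau\ge n^{-1/2}$. Then

$$\mathcal R=(1+o(1))\,\frac{\pi\operatorname{arccosh}^2(\delta^{-1/2})}{\int\log(1+n|\phi(\omega)|^2)\,d\omega}.\tag{4.3}$$

In (4.3) the efficient share enters only through the numerator, and the noise only through the denominator. The frontier class matters only through n. The lower bounds use inefficiency that is i.i.d. within blocks, so more complicated dependence on the inputs or on the past has no further first-order cost.

**Proposition** Let $\mathcal K$ be convex, let Assumption 4.1 hold, and let $B=n^{o(1)}$ be as in Section 3.1. For any reference law, $E\|\bar F-F_0\|=O(1/(B\log n))$ uniformly over the model.

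## 5 Examples

### 5.1 Frontiers

Let $\mathcal K$ consist of the arrays $x_{it}'\beta+\Theta_{it}$ in which both terms are bounded by $A/2$ and Θ has nuclear norm at most $(A/2)\sqrt{rNT}$. This convex class contains all interactive effects of rank at most r that are bounded by $A/2$. An $N\times T$ random sign matrix has expected operator norm $O(\sqrt{N+T})$. With p inputs, therefore,

$$\mathfrak r\le CA\big\{\sqrt{p/(NT)}+\sqrt{r/\min(N,T)}\big\}.$$

If $p\le r\max(N,T)$, we may take $n=\lceil\min(N,T)/r\rceil$. Assumption 4.3 also holds. When $T\le N$, split the periods into at most r groups of size at most n, and let a block be one firm in one group. The case $N<T$ is symmetric.

For a bounded linear frontier with an intercept and $M^{o(1)}$ inputs, we may take $n=M$ and a single block.

### 5.2 Noise

Suppose that $\int(1+y^2)^kf^2<\infty$, that $\log|\phi(\omega)|\sim-|a\omega|^\alpha$, and that $|\phi^{(l)}(\omega)|\le\exp\{-(1+o(1))|a\omega|^\alpha\}$ for $l\le k$, where $a,\alpha>0$. Then $\log\Phi(\omega)\sim-2|a\omega|^\alpha$, and Assumption 4.2 holds with

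$$I(n)\sim J(\log n)\sim\frac1{2\pi}\int(\log n-2|a\omega|^\alpha)_+\,d\omega .$$

This covers the first three laws below. For the fourth, φ is positive on $(-4,4)$ and zero elsewhere, so $I(n)\sim J(\log n)\sim(4/\pi)\log n$.

| Reference law | Asymptotic value of $\rho/(2I(n))$ | Established at $\tau=0$ |
|---|---|---|
| Normal, standard deviation σ | $3\pi\sigma\rho/(4\log^{3/2}n)$ | order |
| Logistic, scale σ | $2\pi^2\sigma\rho/\log^2n$ | order |
| Student t, scale σ, $\nu=1$ or $\nu\ge2$ degrees of freedom | $2\pi\sigma\sqrt\nu\,\rho/\log^2n$ | exact constant |
| Density proportional to $(\sin y/y)^4$ | $\pi\rho/(8\log n)$ | order |

For the t law, $a=\sigma\sqrt\nu$, $\alpha=1$, and $k=\lceil(\nu+1)/2\rceil$ satisfies both Assumption 4.2 and condition (a). For the others take $k=1$. All four constants are exact when $\tau=n^{-1/2}$.

The last row shows that the universal rate $1/\log n$ cannot be improved. Student t noise is asymptotically less harmful than normal noise, despite its heavy tails. The algorithm of Section 3 attains the optimal order in all four cases, with B of order $\sqrt{\log n}$, $\log n$, $\log n$ and 1, respectively.

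### 5.3 Time-invariant inefficiency

The method also applies to the panel model of Schmidt and Sickles (1984) with many efficient firms and no gap.

**Corollary** Let $y_{it}=\alpha_0+x_{it}'\beta_0-u_i+v_{it}$, with $|\alpha_0+x_{it}'\beta_0|\le A$, with T and the number of inputs fixed, and with $N\to\infty$. Inputs may be time-invariant. Let $u_1,\dots,u_N$ satisfy the Efficiency Assumption. Let the $v_{it}$ be independent of u and i.i.d. Student t, with known scale σ and known $\nu=1$ or $\nu\ge2$. Among estimators that use the whole panel, the minimax mean absolute error for the firm-average frontiers $\alpha_0+\bar x_i'\beta_0$ is

$$(1+o(1))\,2\pi\sigma\sqrt\nu\,\rho/\log^2N .$$

The leading term does not depend on T. Averaging over periods does not change the exponential rate at which the characteristic function of t noise decays.

## 6 Conclusion

When the noise law is known, a positive probability of full efficiency is enough to estimate a bounded frontier with interactive effects consistently, however the remaining inefficiency behaves. For smooth noise the attainable accuracy is governed by the integral in (1.1). It is logarithmic in the sample size, so faster rates must come from further assumptions, such as a gap in a long panel or a parametric law for inefficiency.

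We have not found the exact constant for exactly known thin-tailed laws such as the normal. Nor have we found the sharp rate for laws such as the Laplace, which violate Assumption 4.2. Our results are asymptotic and keep δ fixed, and we have not studied finite-sample performance.

## A Proofs of the lemmas and the theorem

Constants C may change from line to line. For boundary values of Poisson integrals and the Paley–Wiener theorem, see Koosis (1998). We first record three facts.

**Fact 1 (coupling).** Let $\pi_j=\Pr(u_j=0\mid u_1,\dots,u_{j-1})$. Take i.i.d. uniform variables $U_j$ independent of everything else, and put $z_j=1\{u_j=0,\ U_j\le\delta/\pi_j\}$. Given the earlier u's and U's, $z_j=1$ with probability δ. Hence the $z_j$ are i.i.d. Bernoulli(δ), and $z_j=1$ implies $u_j=0$.

**Fact 2 (uniform deviations).** Let $\chi_j$ be independent random functions on $[-2A,2A]$ that are $K'$-Lipschitz and vanish at zero. Write $\Delta=F-F_0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

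$$E\sup_{F\in\mathcal K}\Big|\frac1M\sum_j\{\chi_j(\Delta_j)-E\chi_j(\Delta_j)\}\Big|\le8K'\mathfrak r .$$

**Fact 3 (regularity of J).** For Φ as in Lemma 4.3, let $B(L)=\sup\{\omega\ge0:\Phi(\omega)\ge e^{-L}\}$, with $\sup\emptyset=0$. This function is nondecreasing. For large L it is positive and $\Phi(B(L))=e^{-L}$.

Assumption 4.2(i) gives $B(2L)\le C_0\max\{B(L),\omega_0\}$ for some $\omega_0$. Thus $B(2L)\le CB(L)$ for large L. By Fubini's theorem, $J(L)=\pi^{-1}\int_{-\infty}^LB(l)\,dl$. It follows that, for large L,

$$B(L)\le L^C,\qquad J(L)\asymp LB(L),\qquad J((1+\zeta)L)\le(1+C\zeta)J(L)\quad(0\le\zeta\le1),\tag{A.1}$$

with constants that do not depend on ζ.

### Proof of Lemma 4.1

In the right half-plane, $\operatorname{Re}Q$ is π times the Poisson integral of λ, so it is bounded and nonnegative. Also $Q(\bar s)=\overline{Q(s)}$ and $Q(-\bar s)=-\overline{Q(s)}$. The first identity shows that $g_\Lambda$ is real. The second shows that $|e^Q|\le1$ in the left half-plane.

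The limits $Q_\pm(\theta)$ of Q at $i\theta$ from the right and from the left exist almost everywhere. They have the same imaginary part, and their real parts are $\pm\Lambda(c\theta)/2$. From (2.2),

$$|Q(s)-1/s|\le2b/|s|^2\qquad\text{for }|s|\ge2b.\tag{A.2}$$

(i) Since $e^Q$ is bounded, we may shrink the contour in (2.3) onto $[-ib,ib]$. This gives the representation with $S=e^{Q_+}-e^{Q_-}$. Then $|S|=2\sinh(\Lambda/2)\le(e^\Lambda-1)^{1/2}$, with Λ evaluated at $c\theta$.

(ii) In both integrals of (2.3), keep the right unit semicircle and move the left one onto the segment from i to $-i$, approached from the left. This is allowed because $|e^Q|\le1$ and $|e^{1/s}|\le1$ in the left half-plane. On the new contour, $|s^le^{sx}|\le e^{\max(x,0)}$.

By (A.2), $|e^Q-e^{1/s}|$ is at most $Cb$ on the semicircle. On the segment it is at most $2b/\theta^2$ for $|\theta|\ge\sqrt b$, and at most 2 for $|\theta|<\sqrt b$. Its integral over the contour is therefore at most $C\sqrt b$.

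(iii) Use the same contour. By Plancherel's theorem, the segment contributes a function of x with bounded $L^2$ norm. For $x\le0$, the semicircle contributes at most $C\int_{-\pi/2}^{\pi/2}e^{x\cos\xi}d\xi\le C/(1+|x|)$. ■

### Proof of Lemma 4.2

*Step 1: the score.* By Lemma 4.1(i), $|S(\theta)|\le n^{(1-\zeta)/2}|\phi(c\theta)|$. Hence

$$\psi(x)=\operatorname{Re}\frac1{2\pi}\int_{-b}^be^{ic\theta x}P(i\theta)\frac{S(\theta)}{\phi(c\theta)}\,d\theta-1-2\eta$$

is well defined, and $|\psi|$ and $|\psi'|$ are at most $K=C(1+B)n^{(1-\zeta)/2}$.

Since $b\to0$, Lemma 4.1(ii) gives $|P(d/dx)g_\Lambda-G|\le\eta$ on $(-\infty,x_1]$ for large n. Recall that $G(x_1)+1=(2+4\eta)/\delta$. The properties of G then give

$$m(x)\le-\eta\quad(x\le0),\qquad m(\epsilon-u)\ge\eta-(2+4\eta)\Big(1-\frac{1\{u=0\}}\delta\Big)\quad(u\ge0).\tag{A.3}$$

*Step 2: a deterministic bound.* Because $W(F,F')=-W(F',F)$,

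$$2\|s_\epsilon(F'-F)\|\le D(F)+D(F').\tag{A.4}$$

Let X and X′ be i.i.d. bounded random variables. Let $X^-$ and $X^+$ be obtained by evaluating their quantile function at a uniform point of $(0,1/2)$ and of $(1/2,1)$, respectively. Then $E|X-\operatorname{med}X|=\frac12E(X^+-X^-)$. With probability one half, X and X′ come from opposite halves. Hence $E(|X-X'|-\epsilon)_+\ge\frac12\{E(X^+-X^-)-\epsilon\}$, that is,

$$E|X-\operatorname{med}X|\le\epsilon/2+E(|X-X'|-\epsilon)_+ .\tag{A.5}$$

For any probability measure Π on $\mathcal K$, let H be its coordinatewise median. By (A.5) and (A.4),

$$\int\{\|H-F\|-D(F)\}\,d\Pi(F)\le\epsilon/2.$$

This integral is convex and continuous in H, and affine and weakly continuous in Π. Both variables range over compact convex sets. By the minimax theorem (Sion, 1958), the value of (2.6) is at most $\epsilon/2$. Therefore

$$\|\hat F-F_0\|\le\epsilon/2+D(F_0).\tag{A.6}$$

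*Step 3: the size of $D(F_0)$.* With $\Delta=F'-F_0$ we have $W(F_0,F')=M^{-1}\sum_j\chi_j(\Delta_j)$, where

$$\chi_j(d)=\psi(v_j-u_j-d_++\epsilon)\,s_\epsilon(d).$$

Given u, these functions are independent and $K(1+2A)$-Lipschitz, and they vanish at zero. Apply the first part of (A.3) when $d>\epsilon$, and the second part with Fact 1 when $d<-\epsilon$. For all $|d|\le2A$ we obtain

$$E[\chi_j(d)\mid u]+\eta|s_\epsilon(d)|\le(2+4\eta)(1-z_j/\delta)(-d-\epsilon)_++4AK\tau .$$

The last term accounts for the departure from the reference law. Apply Fact 2 to the $\chi_j$ given u, and then to the independent centered functions $(1-z_j/\delta)(-d-\epsilon)_+$. This yields

$$ED(F_0)\le C(1+K)(\mathfrak r+\tau)\le n^{-\zeta/2+o(1)}.$$

Since $c\le B\log(1+n)=n^{o(1)}$, the right side is $o(1/c)$. The lemma follows from (A.6). ■

### Proof of Lemma 4.3

Fix $x_0\in(\rho',\rho)$ and put $\ell=2\sqrt{x_0}$, so that $1+\cosh\ell<2/\delta$. Let $a=1+\zeta$, with $\zeta\in(0,1)$ so small that

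$$(1+\zeta)\{\cosh(\zeta\ell)+\cosh(a\ell)\}<2/\delta.\tag{A.7}$$

Let κ be an even $C^\infty$ probability density supported in $(-\zeta,\zeta)$. For a signed measure μ on $[0,\infty)$, write $\hat\mu(s)=\int e^{-su}d\mu(u)$.

*Step 1: a measure that does not depend on the noise.* We use an interpolation formula of classical type (see Boas, 1954). Let $\chi(w)=\int e^{i\xi w}\kappa(\xi)d\xi$. On the real line χ is real, rapidly decreasing and bounded by $\chi(0)=1$. Also $1\le\chi(i\ell)\le\cosh(\zeta\ell)$.

For $|\xi|\le1$, integrate

$$\frac{\chi(w)\cos(\xi w)}{(w^2+\ell^2)\sin(aw)}$$

over large squares that pass midway between the zeros $w_l=l\pi/a$ of the sine. The numerator is at most $e^{a|\operatorname{Im}w|}$ in modulus, so the integrals tend to zero. Summing the residues gives

$$\chi(i\ell)\cosh(\xi\ell)=\sum_{l\in\mathbb Z}(-1)^lp_l\cos(\xi w_l),\qquad p_l=\frac{\ell\sinh(a\ell)}a\cdot\frac{\chi(w_l)}{w_l^2+\ell^2}.\tag{A.8}$$

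Here $p_0=\sinh(a\ell)/(a\ell)\ge1$. Since $\sum_l(w_l^2+\ell^2)^{-1}=(a/\ell)\coth(a\ell)$, we also have $\sum_l|p_l|\le\cosh(a\ell)$.

Let $\mu^*$ place mass $\chi(i\ell)$ at 0 and, for each $l\in\mathbb Z$, mass $-(-1)^lp_l$ at $x_0+w_l^2/4$. It has mass at least 1 at zero, mass at most $-1$ at $x_0$, and no mass in between. All its absolute moments are finite. Its total variation is at most $\cosh(\zeta\ell)+\cosh(a\ell)$. Equation (A.8) says that

$$\int\cos\big(2\xi\sqrt{u-x_0}\big)\,d\mu^*(u)=0\qquad(|\xi|\le1).\tag{A.9}$$

Differentiating at $\xi=0$ shows that every moment of $\mu^*$ is zero. Thus $\hat\mu^*(i\theta)$ has bounded derivatives of every order and vanishes to infinite order at $\theta=0$. The same is then true of $R(i\theta)$, where

$$R(s)=e^{1/s}\hat\mu^*(s).$$

We claim that R is bounded in the right half-plane. For real $s>0$,

$$e^{-s(u-x_0)}=(\pi s)^{-1/2}\int e^{-\xi^2/s}\cos\big(2\xi\sqrt{u-x_0}\big)\,d\xi .$$

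By (A.9) and the inequality $\xi^2\ge1+(\xi-1)^2$ for $\xi\ge1$,

$$|\hat\mu^*(s)|\le Cs^{-1/2}\int_1^\infty e^{-\xi^2/s+\ell\xi}d\xi\le Ce^{-1/s}\qquad(0<s\le1).$$

So $z\mapsto R(1/z)$ is bounded on the positive real axis. It is also bounded on the imaginary axis, and is at most $Ce^{|z|}$ in the right half-plane. The Phragmén–Lindelöf principle in each quadrant proves the claim.

*Step 2: a smooth spectrum.* Let $B=B(L)$ and $\Lambda_0(\omega)=(L+\log\Phi(|\omega|))_+$. Define

$$\Lambda(\omega)=\int\Lambda_0\big((|\omega-B\xi|-\zeta B)_+\big)\,\kappa(\xi)\,d\xi .$$

Then Λ is even and smooth, and it vanishes outside $[-3B,3B]$. Monotonicity of $\Lambda_0$ in $|\omega|$ gives $\Lambda\ge\Lambda_0$. Differentiating κ gives $|\Lambda^{(l)}|\le C_lL/B^l$.

Apply (2.2) with 3B in place of B. We have $c=J(L)+\zeta B\Lambda_0(0)/\pi$, so (A.1) gives

$$J(L)\le c\le(1+C\zeta)J(L),\qquad b\asymp1/L,$$

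with C independent of ζ. We take ζ small enough from the start that $x_0/(1+C\zeta)\ge\rho'$. Then $\epsilon=x_0/c$ lies in the required interval.

Now $|\lambda^{(l)}|\le C_lb^{-l-1}$, and

$$Q_+(\theta)=\pi\lambda(\theta)-i\,\mathrm{p.v.}\!\int\frac{\lambda(\xi)}{\theta-\xi}\,d\xi .$$

For $|\theta|\le2b$, put the derivatives on λ. The l-th derivative of the principal value is then at most $6b\sup|\lambda^{(l+1)}|$. For $|\theta|>2b$, differentiate the kernel. In both cases,

$$|Q_+^{(l)}(\theta)|\le C_l\max(b,|\theta|)^{-l-1}.\tag{A.10}$$

*Step 3: adapting the measure to the noise.* Put

$$V(s)=R(s)e^{-Q(s)}-\hat\mu^*(s)=\hat\mu^*(s)\big(e^{1/s-Q(s)}-1\big).$$

By Step 1 and (A.2), $|V(s)|\le C(1+|s|)^{-2}$ in the right half-plane. By the Paley–Wiener theorem, V is the Laplace transform of a function $e_L\in L^2(0,\infty)$. This function is real because V is real on the positive axis.

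As $L\to\infty$, both $V(i\theta)$ and its derivative in θ tend to zero for each $\theta\ne0$. Both are bounded by $C/(1+\theta^2)$, uniformly in L. For $|\theta|\ge1$, this follows from (A.2) and Cauchy's estimate. For $|\theta|\le1$, it follows from (A.10), from $|e^{1/(i\theta)-Q_+(\theta)}|\le1$ and from $|\hat\mu^*(i\theta)|\le C\theta^2$.

Dominated convergence, Fourier inversion and Plancherel's theorem now give $\sup|e_L|\to0$ and $\int(1+u^2)e_L^2\,du\to0$. In particular $\int|e_L|\to0$.

Let Υ be a unit mass at zero plus ζ times the uniform law on $[0,x_0]$. Define

$$\mu=\delta\,(\mu^*+e_L\,du)*\Upsilon,\qquad\text{so that}\qquad\hat\mu=\delta\,R\,e^{-Q}\,\hat\Upsilon .$$

For large L, this measure has the following properties.

- Its total mass is zero, because $R(i\theta)\to0$ as $\theta\to0$.
- Its total variation is below 2, by (A.7).
- It has mass at least δ at 0 and at most $-\delta$ at $x_0$.
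- On $(0,x_0)$ it has a density of at least $\delta\zeta/x_0-o(1)>0$.

The positive and negative parts of μ therefore have the same mass, which is less than one, and the negative part lives on $[x_0,\infty)$. Add the same mass at $x_0$ to both to make them probability laws. Let these be the laws of $cZ_0$ and $cZ_1$, respectively.

Then $\Gamma(\omega)=\hat\mu(i\omega/c)$. The factors R and $\hat\Upsilon$ have bounded derivatives on the imaginary axis, and $c\ge1$. By (A.10), the derivatives of $Q_+$ are bounded by powers of L. Finally,

$$|e^{-Q_+(\omega/c)}|^2=e^{-\Lambda(\omega)}\le e^{-\Lambda_0(\omega)}=\min\{1,e^{-L}/\Phi(|\omega|)\}.$$

This proves (4.2). ■

### Proof of the Theorem

*Part 1.* Keep B fixed. By dominated convergence,

$$c\sim\frac{(1-\zeta)\log n}{2\pi}\operatorname{Leb}\{|\omega|\le B:\phi(\omega)\ne0\}.$$

The measure is positive because φ is continuous and $\phi(0)=1$. Apply Lemma 4.2, and then let $x_1\downarrow\rho$, $\zeta\downarrow0$ and $B\to\infty$.

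*Part 2.* Take $L=(1-\zeta)\log n$ and $B=B(L)$. The frequencies omitted in (2.5) contribute at most $e^L\int_{|\omega|>B}|\phi|^2\le e^L\Phi(B)=1$ to the integral defining $I(e^L)$. Hence $c\sim I(e^L)\sim J(L)$. By (A.1), $B=n^{o(1)}$, $B/c\to0$ and $c\ge(1-C\zeta-o(1))I(n)$. Apply Lemma 4.2, and let $x_1\downarrow\rho$ and $\zeta\downarrow0$.

*Parts 3 and 4.* Apply Lemma 4.3 with $k'=k$, and consider two hypotheses. Under the first, the frontier is 0 and inefficiencies are i.i.d. copies of $Z_0$. Under the second, the frontier is $-\epsilon$ and they are i.i.d. copies of $Z_1-\epsilon$. Both satisfy the Efficiency Assumption, and $\epsilon\le a_0$ for large L.

Under the reference noise law, let $f_0$ and $f_1$ be the two densities of one observation. Their characteristic functions differ by $\phi\Gamma$. By Plancherel's theorem, Leibniz's rule and (4.2),

$$\begin{aligned}\int(1+y^2)^k(f_0-f_1)^2dy&\le L^C\int\min\Big\{1,\frac{e^{-L}}{\Phi(|\omega|)}\Big\}\sum_{l\le k}|\phi^{(l)}(\omega)|^2d\omega\\&=L^C\int_0^{\Phi(0)}\min\{1,e^{-L}/z\}\,dz\ \le\ L^{C'}e^{-L}.\end{aligned}\tag{A.11}$$

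By the Cauchy–Schwarz inequality, the total variation distance d between $f_0$ and $f_1$ is at most $L^Ce^{-L/2}$.

Choose one of the two hypotheses by an independent fair coin in each block. The resulting frontier is in $\mathcal K$ by Assumption 4.3. Data outside a block are independent of its coin. Therefore the Bayes risk, and with it $\mathcal R$, is at least

$$\frac\epsilon2\big\{1-\operatorname{TV}(f_0^{\otimes n},f_1^{\otimes n})\big\}.\tag{A.12}$$

For part 3, take $L=2(1+\zeta)\log n$ with $\zeta>0$ arbitrary. Then $nd\to0$, so $\mathcal R\ge(1-o(1))\rho'/(2J(L))$. Let $\zeta\downarrow0$ and $\rho'\uparrow\rho$, using (A.1) and Assumption 4.2(ii). The same facts give $I(n^2)\asymp I(n)$.

For part 4, take $L=(1+\zeta)\log n$. In case (a), $f_0\ge\delta f\ge\delta c_0(1+y^2)^{-k}$. By (A.11), $\int(f_0-f_1)^2/f_0\le L^Ce^{-L}=o(1/n)$. Hence the total variation distance in (A.12) tends to zero.

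In case (b), $d\le\tau$ for large n. We use the standard contamination argument (see Chen, Gao and Ren, 2018). If $d=0$, the hypotheses already coincide. Otherwise, replace each observation independently with probability $d/(1+d)$. Draw the replacement from $(f_1-f_0)_+/d$ under the first hypothesis and from $(f_0-f_1)_+/d$ under the second. Given u, this moves the law of each $v_j$ by at most τ, so the Noise Assumption holds. Under both hypotheses the observations are now i.i.d. with density $\max(f_0,f_1)/(1+d)$. Thus $\mathcal R\ge\epsilon/2$.

In either case, letting $\zeta\downarrow0$ and $\rho'\uparrow\rho$ matches part 2. ■

### Proof of the Proposition

Let $x_1=12C_1/\delta$ and $\epsilon=x_1/c$. Clearly $h\ge0$. Lemma 4.1(iii) gives $h\le1/2$ on $(-\infty,0]$. Since $g\ge1$ on $[0,\infty)$, Lemma 4.1(ii) gives $g_\Lambda^2\ge1/2$ on $[0,x_1]$ for large n. Hence $h\ge3/\delta$ on $[\epsilon,2A]$.

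By Lemma 4.1(i), $h(x)=\int_{-B}^Be^{i\omega x}a(\omega)d\omega$ with $\int|a|\le Ccn^{1/8}$. Therefore $|\tilde\psi|$ and $|\tilde\psi'|$ are at most $n^{1/4+o(1)}$.

Put $\chi_j(d)=-d\,\tilde\psi(v_j-u_j-d)$. Under the reference law, its conditional mean for $|d|\le2A$ is

$$d\{1-h(-u_j-d)\}\ \ge\ |d|/2-3(1-z_j/\delta)(-d)_+-3\epsilon z_j/\delta .$$

For $d\ge0$ this uses $h\le1/2$. For $d<0$ it uses $|d|\,h(|d|-u_j)\ge3z_j(|d|-\epsilon)/\delta$.

As in the proof of Lemma 4.2, Fact 2 gives a random variable Ξ with $E\Xi\le3\epsilon+n^{-1/4+o(1)}$ such that

$$\frac1M\sum_j\chi_j(F_j-F_{0,j})\ge\tfrac12\|F-F_0\|-\Xi\qquad\text{for all }F\in\mathcal K.$$

Let $d_l=M^{-1}\sum_j(F^{(l)}_j-F_{0,j})^2$. Projection does not increase the distance to $F_0$. As in Zinkevich (2003), this gives

$$d_{l+1}\le d_l-2\gamma\big\{\tfrac12\|F^{(l)}-F_0\|-\Xi\big\}+\gamma^2\tilde K^2 .$$

Sum over $l\le n$, and use $d_1\le4A^2$ and convexity of the norm. We obtain $\|\bar F-F_0\|\le2\Xi+4A\tilde K/\sqrt n$. Its expectation is at most $6\epsilon+n^{-1/4+o(1)}=O(1/(B\log n))$. ■

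### Proof of the Corollary

Let $a=\sigma\sqrt\nu$. The firm means satisfy (2.1) with N observations, $n=N$ and $\tau=0$. Their noise has characteristic function $\phi(\omega/T)^T$, whose logarithm is asymptotic to $-a|\omega|$. Apply Lemma 4.2 with $B=(\log N)/(2a)$. Then $c\sim(1-\zeta)^2\log^2N/(4\pi a)$, which gives the upper bound.

For the lower bound, set $\beta_0=0$ and $k=\lceil(\nu+1)/2\rceil$. Fix $a'\in(0,a)$. Apply Lemma 4.3 with $\Phi(\omega)=e^{-2a'\omega}$ and $k'=kT$, so that $J(L)=L^2/(4\pi a')$. Use the same two hypotheses as before, with one inefficiency draw per firm.

Let $f_0$ and $f_1$ be the two densities of a firm's T observations. Their characteristic functions differ by $\Gamma(\sum_t\omega_t)\prod_t\phi(\omega_t)$. By (4.2), $|\Gamma^{(l)}(\sum_t\omega_t)|^2\le L^Ce^{-L}\prod_te^{2a'|\omega_t|}$. Plancherel's theorem gives

$$\int\prod_t(1+y_t^2)^k(f_0-f_1)^2dy\le L^Ce^{-L}\Big(\int e^{2a'|\omega|}\sum_{l\le k}|\phi^{(l)}(\omega)|^2d\omega\Big)^T\le L^{C'}e^{-L}.$$

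Also $f_0(y)\ge\delta\prod_tf(y_t)\ge\delta c_0^T\prod_t(1+y_t^2)^{-k}$. With $L=(1+\zeta)\log N$, the chi-square distance is $o(1/N)$. The two panels are therefore asymptotically indistinguishable, and the risk is at least $(1-o(1))\rho'/(2J(L))$. Let $\zeta\downarrow0$, $\rho'\uparrow\rho$ and $a'\uparrow a$. ■
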